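# Local Explanations of Additive Models in Floating Point: Ratio r Is Optimal for r Summation Orders unless P = NP

Claude

*Autonomous unpublished manuscript*

**Summary.** The paper [1] proves that one sort finds two smallest explanations of a binary Explainable Boosting Machine (EBM) without interaction terms: the *minimum sufficient reason* and the *minimum change required*. That proof is over the real numbers, and floating point is the first limit that [1] lists. This paper determines how much of the optimality survives when an explanation must hold for the rounded sum that a computer forms. The answer depends on how many summation orders the explanation must cover.

For one given order, the sort can return $n-3$ of $n$ features where one is enough, but a dynamic program is exact. For each fixed number $r\ge2$ of given orders, the ratio $r$ is reachable in polynomial time, and each smaller constant ratio is NP-hard. This lower bound holds in IEEE binary64 with left-to-right sums. If the explanation must cover every summation tree, and the precision may grow as $\log n$, both problems are $\Sigma_2^p$-complete. They are then also $\Sigma_2^p$-hard to approximate within $n^{1-\alpha}$ for each $\alpha>0$. All statements assume rounding to nearest with ties to even, and no overflow.

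## 1 Claims and scope

The claims concern a binary EBM with $n$ features, no interaction terms and no deviations ($z=0$ in [1]). A computer adds the intercept and the $n$ scores along a summation tree and rounds after each addition. Different implementations use different trees. An explanation must be correct for every tree in a set $\mathcal T$. Claims 1 to 3 hold for both queries.

**Claim 1 (one tree).** If $\mathcal T$ is one given tree, $O(n^2)$ additions and comparisons find a smallest explanation (Theorem 1). The sort does not (Example 1).

**Claim 2 ($r$ trees).** If $\mathcal T$ is a list of $r$ trees, a polynomial-time algorithm has ratio $r$ (Corollary 1). For each fixed $r\ge2$ and $\alpha>0$, the ratio $r-\alpha$ is NP-hard. This holds in binary64, for left-to-right sums, with at most two plausible bins per feature (Theorem 2).

**Claim 3 (all trees).** Let $\mathcal T$ hold all trees, and let the precision be part of the input. Whether an explanation with at most $k$ features exists is $\Sigma_2^p$-complete. For each $\alpha>0$, the ratio $n^{1-\alpha}$ is $\Sigma_2^p$-hard. Both statements hold with words of $O(\log n)$ bits (Theorem 4). Under the Exponential Time Hypothesis (ETH), they fail for words of $o(\log n)$ bits (Lemma 8).

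Over the real numbers, both queries take polynomial time for linear classifiers [2] and for additive models with listed bins [3]. Known $\Sigma_2^p$-hard cases of the sufficient reason have hidden layers [2] or interaction terms [4]. The NP-hardness in [1] needs an unbounded number of classes. The hard models below have two classes, no hidden layer and no interaction.

The requirement that a guarantee hold for a set of summation trees comes from Szász, Bánhelyi and Jelasity [5], who study verifiers of neural networks. They conjecture that finding an extreme tree for one input is NP-hard. Kao and Wang [6] prove NP-hardness for the choice of a tree with the smallest error bound. These questions fix the input. Claim 3 also asks for the choice of an explanation, and it lies one level higher in the polynomial hierarchy. Claim 2 concerns a setting in which checking a proposed explanation is easy.

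## 2 Model

The bins, the scores $s_i(v)$, the plausible sets $P_i$, the instance bins $c_i$ and the intercept $b$ are those of [1]. The sign $\varepsilon\in\{1,-1\}$ names the predicted class, and a computed logit of $0$ belongs to the negative class. The signed score is $t_i=\varepsilon s_i$.

**Glossary.**

| Word | Meaning |
|---|---|
| term | The intercept, or the score of one feature. |
| tree | A binary tree with one leaf for each term. Each inner node is a rounded addition. |
| order | A tree that adds a permutation of the terms from left to right. |
| table | A low value and a high value for each term. |
| raised | A term is raised when it takes its high value. |
| constant | A term whose two values are equal, such as a feature with one plausible bin. |

**Notation 1. (floats).** For a precision $p\ge4$, the floats are the numbers $m2^e$ with integers $m,e$ and $|m|<2^p$. The sum $x\oplus y$ is the float nearest to $x+y$, with ties to the even significand. Binary64 has $p=53$. Three standard facts are used.

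- **(F1)** The sum $\oplus$ does not decrease in either argument, and $(-x)\oplus(-y)=-(x\oplus y)$.
- **(F2)** Let $g$ be a power of two. Each multiple of $g$ with absolute value at most $2^pg$ is a float. The floats in $[2^{p-1}g,\,2^pg]$ are exactly the multiples of $g$, and a tie there goes to the even multiple.
- **(F3)** If $H$ is a power of two and $|y|\le2^{-p-1}H$, then $H\oplus y=H$ and $(-H)\oplus y=-H$. The value $\pm H$ *absorbs* $y$.

**Notation 2. (table).** A table gives floats $\mathrm{lo}_i\le\mathrm{hi}_i$ for the terms $i=0,\dots,n$. Term $0$ is a constant. For a tree $T$ and a set $F$ of terms, $\mathrm{val}_T(F)$ is the value of $T$ when the terms in $F$ are raised and the others are low. The set $F$ is *sufficient* iff $\mathrm{val}_T(F)>0$ for each $T\in\mathcal T$. The smallest size of a sufficient set is $\mathrm{OPT}$.

By (F1), each superset of a sufficient set is sufficient.

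**Lemma 1. (both queries are tables).**

*(a) Let term $0$ be $\varepsilon b$, and let $\mathrm{lo}_i=\min_{v\in P_i}t_i(v)$ and $\mathrm{hi}_i=t_i(c_i)$. Then $F$ is sufficient iff fixing $F$ keeps the signed computed logit positive, for all plausible bins of the other features and all $T\in\mathcal T$.*

*(b) Let term $0$ be $-\varepsilon b$, and let $\mathrm{lo}_i=-t_i(c_i)$ and $\mathrm{hi}_i=\max_{v\in P_i}(-t_i(v))$. Then $F$ is sufficient iff some change of $F$ makes the signed computed logit negative for all $T\in\mathcal T$.*

By (F1), negating all terms negates the value of each tree. Also by (F1), the low values are the worst completion in (a), and the high values are the best change in (b), for all trees at once. This proves the lemma.

Conversely, each table is an EBM with the scores $\mathrm{lo}_i$ and $\mathrm{hi}_i$. If all trees are positive on the high values, then $\mathrm{OPT}$ is the size of the minimum sufficient reason of the high instance. If no tree is positive on the low values, then $\mathrm{OPT}$ is the minimum change required of the low instance. The lower bounds use only these two cases, so all trees agree on the prediction that is explained.

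## 3 What a polynomial-time algorithm can do

The rule of [1] sorts the terms by the gain $\mathrm{hi}_i-\mathrm{lo}_i$ and takes a prefix. A better stopping test cannot repair this rule.

**Example 1. (the sort fails).** Let $g$ be a power of two with $8\le4m\le g\le2^p$, and let $C=2^{p-1}g$. Add these terms from left to right:

1. the constant $g/2-2m+1$;
2. $m$ terms with the values $(0,2)$;
3. the constants $C$ and $-C$;
4. one term with the values $(0,1)$.

The sum before $C$ is exact. It is $g/2+1$ if all $m$ terms are raised, and it lies in $[1,\,g/2-1]$ otherwise. By (F2), the pair $C,-C$ turns it into $g$ in the first case and into $0$ in the second. So the last term alone is sufficient, and $\mathrm{OPT}=1$.

A stopping test over the real numbers accepts the empty set, which is not sufficient. A test that runs the rounded sum accepts the first $m=n-3$ terms of the sort, and none of them can be removed.

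The next algorithm is the usual dynamic program for a knapsack on a tree.

**Theorem 1. (one tree).** *If $\mathcal T=\{T\}$, then $O(n^2)$ additions and comparisons find a smallest sufficient set or show that none exists.*

**ASSUME:** a table and a tree. For a node $u$ with $n_u$ leaves, let $V_u(k)$ be the largest value of $u$ when $k$ of these leaves are raised. **PROVE:** the statement.

⟨1⟩1 For a leaf $i$, $V_i(0)=\mathrm{lo}_i$ and $V_i(1)=\mathrm{hi}_i$.

⟨1⟩2 If $u$ has the children $v$ and $w$, then $V_u(k)=\max_{k_1+k_2=k}V_v(k_1)\oplus V_w(k_2)$. The children have disjoint leaves, and by (F1) it is best to maximize each child.

⟨1⟩3 The node $u$ costs $(n_v+1)(n_w+1)\le4n_vn_w$ additions. The products $n_vn_w$ count each pair of leaves once, so the total is $O(n^2)$.

⟨1⟩4 **Q.E.D.** $\mathrm{OPT}$ is the first $k$ with a positive value at the root, if there is one. The maximizers in ⟨1⟩2 give the set.

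**Corollary 1. ($r$ trees).** *If $\mathcal T$ has $r$ trees and a sufficient set exists, then $O(rn^2)$ operations find a sufficient set of size at most $r\cdot\mathrm{OPT}$.*

Apply Theorem 1 to each tree. Each answer has at most $\mathrm{OPT}$ terms, and the union of the answers is sufficient by (F1).

## 4 The ratio r is optimal

This section shows that the union in Corollary 1 cannot be improved. The first part makes a left-to-right sum evaluate a Boolean formula. The second part builds $r$ formulas whose small solutions are hard to make overlap.

A list of terms *maps $x$ to $y$* if adding its terms to $x$, one after the other, gives $y$. Adding and subtracting a large constant is a well-known way to round to a grid, and [5] uses such pairs to detect the precision and the order. The next lemma gives a rounding step that also keeps all the larger values $4^kg$ in place.

**Lemma 2. (one step).** *Let $g$ be a power of two and $C=2^{p-1}g$. The list $(3g/8,\ C,\ -C)$ maps $0$ to $0$ and $g/4$ to $g$. It maps $H=4^kg$ to $H$ for each integer $k\ge0$.*

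**ASSUME:** $p\ge4$ and one of these start values. **PROVE:** the stated result.

⟨1⟩1 **Case** the start is $0$, $g/4$ or $g$. The first sum is exactly $3g/8$, $5g/8$ or $11g/8$. By (F2), the second sum is $C$, $C+g$ or $C+g$. The third sum is exact.

⟨1⟩2 **Case** the start is $H$ and $2\le2k\le p-2$. The number $H+g/2$ is a float, so the first sum lies in $[H,\,H+g/2]$. Adding $C$ gives a real number in $[H+C,\,H+C+g/2]\subseteq[C,2C]$. The number $H+C$ is an even multiple of $g$, so the second sum is $H+C$ by (F2). The third sum is exactly $H$.

⟨1⟩3 **Case** the start is $H$ and $p-1\le2k\le2p-2$. The next float after $H$ is at least $H+g$, so the first sum is $H$. The ratio $H/C$ is a power of two in $[1,2^{p-1}]$, so $H+C$ is a float. The other two sums are exact.

⟨1⟩4 **Case** the start is $H$ and $k\ge p$. Then $C\le2^{-p-1}H$, and $H$ absorbs all three terms.

⟨1⟩5 **Q.E.D.** The cases cover all start values.

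Let $H_d=4^{pd}$. For $d\ge1$, the *amplifier* $A_d$ joins the lists of Lemma 2 for $g=4H_{d-1},\,16H_{d-1},\dots,H_d$. It maps
$$0\mapsto0,\qquad H_{d-1}\mapsto H_d,\qquad H_d\mapsto H_d.$$
By (F1), the list $-A_d$ of the negated terms acts in the same way on $0$, $-H_{d-1}$ and $-H_d$.

A *read-once formula* has AND gates and OR gates, each with at least one input, and it uses each variable at most once. It has depth $d$ if each path from the root to a variable has $d$ gates.

**Lemma 3. (a sum evaluates a formula).** *For a read-once formula $f$ of depth $d$ there is a list $\mathrm{list}(f)$ that maps $0$ to $H_d\cdot f(x)$. It holds each variable of $f$ once, as a term with the values $(0,1)$. Its other terms are $O(p)$ constants for each wire of $f$. Each term has absolute value at most $2^{p-1}H_d$.*

**ASSUME:** the lemma for smaller depths. **PROVE:** the lemma for depth $d$.

⟨1⟩1 **Case** $d=0$. The list is the variable.

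⟨1⟩2 Let $d\ge1$, and let $f_1,\dots,f_m$ be the inputs of the root. The values $\pm H_d$ absorb $-H_{d-1}$ and each term of each $\mathrm{list}(f_j)$, because $2^{p-1}H_{d-1}=2^{-p-1}H_d$.

⟨1⟩3 **Case** the root is OR. Join the blocks $(\mathrm{list}(f_j),\,A_d)$ for $j=1,\dots,m$. Block $j$ maps $0$ to $H_d\,f_j(x)$. By ⟨1⟩2 it maps $H_d$ to $H_d$. So the final value is $H_d$ if some input is true, and $0$ otherwise.

⟨1⟩4 **Case** the root is AND. Join the blocks $(\mathrm{list}(f_j),\,-H_{d-1},\,-A_d)$, and append the constant $H_d$. Block $j$ maps $0$ to $H_d\,(f_j(x)-1)$. By ⟨1⟩2 it maps $-H_d$ to $-H_d$. So the value before the last constant is $0$ if all inputs are true, and $-H_d$ otherwise.

⟨1⟩5 **Q.E.D.** An amplifier has $3p$ terms, and the largest is $2^{p-1}H_d$.

The size of the numbers depends on the depth but not on the number of inputs of a gate. This is why one fixed format serves formulas of every size.

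An instance of *Label Cover* has a bipartite graph with an edge set $E$, an alphabet $\Sigma$, and a relation $\Pi_e\subseteq\Sigma^2$ for each edge. A labeling of the vertices satisfies $e$ if the labels of its left and right ends form a pair in $\Pi_e$.

**Fact 1.** (PCP theorem and parallel repetition [7], [8]). *For each $\delta>0$ there is an alphabet for which it is NP-hard to distinguish two cases: some labeling satisfies all edges, or each labeling satisfies at most $\delta|E|$ edges.*

The next proof gives one independent edge to each pair of formulas. The idea of many provers that are compared in pairs comes from Feige [9].

**Lemma 4. ($r$ formulas).** *Fix $r\ge2$ and $\alpha>0$. Given a number $N$ and read-once formulas $f_1,\dots,f_r$ of depth $4$, it is NP-hard to distinguish two cases: (a) some assignment with $N$ true variables satisfies all formulas; (b) each assignment that satisfies all formulas has more than $(r-\alpha)N$ true variables.*

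**ASSUME:** an instance of Fact 1 with $\delta=\alpha/r^2$. **PROVE:** a reduction to (a) and (b).

⟨1⟩1 **Let** a *sample* $\omega$ assign an edge $\omega_{jj'}$ to each pair $1\le j<j'\le r$. Let $N=|E|^{\binom r2}$ be the number of samples. The left end of $\omega_{jj'}$ belongs to $j$, and its right end belongs to $j'$. The *question* $q_j(\omega)$ is the tuple of the $r-1$ ends that belong to $j$.

⟨1⟩2 **Let** a *solution* $a$ of $\omega$ choose a pair in $\Pi_{\omega_{jj'}}$ for each $j<j'$. Let $a|_j\in\Sigma^{r-1}$ be its labels for the ends that belong to $j$. Take a variable $x_{\omega,a}$ for each sample and each of its solutions. Take a private variable $y_{j,\omega,\beta}$ for each $j$, $\omega$ and $\beta\in\Sigma^{r-1}$. With $q$ ranging over the questions of $j$, define
$$f_j=\bigwedge_{q}\ \bigvee_{\beta}\ \bigwedge_{\omega:\,q_j(\omega)=q}\Big(y_{j,\omega,\beta}\ \vee\bigvee_{a:\,a|_j=\beta}x_{\omega,a}\Big).$$
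The bracket is one OR gate. The formula is read-once, because $(\omega,a)$ determines $q$ and $\beta$. Its size is polynomial, because $r$ and $\Sigma$ are fixed.

⟨1⟩3 **Case** a labeling satisfies all edges. For each $\omega$, make $x_{\omega,a}$ true for the solution $a$ that the labeling gives. For each question $q$, the labels $\beta$ of its vertices make the inner AND true. So (a) holds.

⟨1⟩4 **Case** each labeling satisfies at most $\delta|E|$ edges. Take an assignment that satisfies all formulas.

- ⟨2⟩1 For each $j$ and $q$, choose $\beta_j(q)$ with a true inner AND. For each $j$ and $\omega$, choose a true variable $v_j(\omega)$ in the bracket of $\omega$ and $\beta_j(q_j(\omega))$. Different samples give different variables.
- ⟨2⟩2 Let $j<j'$ and $v_j(\omega)=v_{j'}(\omega)$. This variable is some $x_{\omega,a}$. So $\beta_j(q_j(\omega))$ and $\beta_{j'}(q_{j'}(\omega))$ give labels that satisfy the edge $\omega_{jj'}$.
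- ⟨2⟩3 Fix all edges of the sample except $\omega_{jj'}$. Then the first of these labels depends only on the left end of $\omega_{jj'}$, and the second only on its right end. They form a labeling. Hence at most $\delta N$ samples have $v_j(\omega)=v_{j'}(\omega)$.
- ⟨2⟩4 **Q.E.D.** The number of distinct variables among $v_1(\omega),\dots,v_r(\omega)$ is at least $r$ minus the number of equal pairs. So at least $\big(r-\binom r2\delta\big)N>(r-\alpha)N$ variables are true, and (b) holds.

⟨1⟩5 **Q.E.D.** by ⟨1⟩3, ⟨1⟩4 and Fact 1.

**Theorem 2. (the threshold).** *Fix $r\ge2$ and $\alpha>0$. For a binary EBM in binary64 and $r$ given left-to-right orders, it is NP-hard to approximate the minimum sufficient reason within $r-\alpha$. The same holds for the minimum change required. Each feature needs at most two plausible bins.*

**ASSUME:** the formulas of Lemma 4, and $p=53$. **PROVE:** a table whose sufficient sets are their common satisfying assignments, up to constant terms.

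⟨1⟩1 **Let** the table have the intercept $H_5$, the constant $-H_5$, one term $(0,1)$ for each variable, and one constant for each constant entry of each $\mathrm{list}(f_j)$.

⟨1⟩2 **Let** order $j$ start with the intercept and end with $(-H_5,\,\mathrm{list}(f_j))$. All remaining terms stand between these two parts.

⟨1⟩3 The intercept absorbs the remaining terms, because $2^{p-1}H_4=2^{-p-1}H_5$. So the sum is $0$ after $-H_5$. By Lemma 3, order $j$ has the value $H_4\cdot f_j(x)$, where the true variables of $x$ are the raised ones.

⟨1⟩4 All terms and partial sums are multiples of $1/2$ with absolute value at most $H_5=2^{530}$. So binary64 has no overflow and no underflow on them.

⟨1⟩5 **Q.E.D.** By ⟨1⟩3, $\mathrm{OPT}\le N$ in case (a) of Lemma 4, and $\mathrm{OPT}>(r-\alpha)N$ in case (b). Each order gives $H_4$ on the high values and $0$ on the low values. So the table serves both queries.

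**Corollary 2. (rows and columns).** *Let the terms fill a square array, and let $\mathcal T$ hold the sum row by row and the sum column by column. In binary64, the ratio $2-\alpha$ is NP-hard for both queries and each $\alpha>0$.*

Take $r=2$ in Theorem 2. Put each term in the row given by its position in order 1 and in the column given by its position in order 2. Fill the other cells with the constant $0$. The two sums of the array then equal the two orders.

For $r$ real margins, a basic solution of the covering linear program has at most $r$ fractional entries. Rounding them up costs at most $r$ extra features. So $r$ rounded sums of the same terms are harder to approximate than $r$ unrelated real margins.

## 5 An unspecified tree

In this section $\mathcal T$ holds all trees. A tree can collect small terms into groups and let the rounding enlarge each group. The choice of a worst tree then becomes a bin covering problem. For a set $S$ of indices, write $e(S)=\sum_{i\in S}e_i$.

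**Lemma 5. (trees and groups).** *Let $G$ be a power of two, and let $e_1,\dots,e_m$ be integers with $0<e_i<G/2$. Let $1\le K\le m$, $2^p\ge16mG$ and $B=3\cdot2^{p-2}G$. Take the terms*
$$B+KG,\quad -B,\quad -e_1,\ \dots,\ -e_m.$$

*(a) If the indices split into $K$ groups with $G/2<e(S)<3G/2$, then some tree has the value $0$.*

*(b) If some tree has a value at most $0$, then there are $K$ disjoint groups with $e(S)\ge G/2$.*

*(c) Each node of each tree has absolute value at most $2^pG$.*

**ASSUME:** a tree. Call the first two terms *large*, and let $u$ be their lowest common ancestor. **PROVE:** (a)–(c).

⟨1⟩1 A subtree with no large term and with the indices $S$ has the exact value $-e(S)$. Its sums are integers of absolute value below $2^p$.

⟨1⟩2 Each inner node strictly between a large term and $u$ adds one such subtree $S$. It lowers the value by $\rho(S)G$, where $\rho(S)$ is an integer with $|\rho(S)-e(S)/G|\le1/2$.

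- ⟨2⟩1 Such an integer has $0\le\rho(S)\le|S|$, because $0<e(S)<|S|G/2$.
- ⟨2⟩2 **Q.E.D.** Use induction along each of the two paths. The old value is a multiple of $G$. By ⟨2⟩1 for the earlier nodes, the new exact sum is within $3mG$ of $\pm B$. So its absolute value lies in $[2^{p-1}G,\,2^pG]$, and (F2) applies.

⟨1⟩3 Let $S_1,\dots,S_h$ be the subtrees of ⟨1⟩2, let $S_0$ hold the other indices, and let $t_0=K-\sum_{j\ge1}\rho(S_j)$. The node $u$ has the exact value $t_0G$. The later sums are integers of absolute value at most $2mG$, so they are exact. Hence the root has the value $t_0G-e(S_0)$. The bounds in ⟨1⟩1 to ⟨1⟩3 give (c).

⟨1⟩4 (a) holds. Sum each group separately. Add the $K$ results to $B+KG$ one after the other, and add $-B$ last. Each group has $\rho(S)=1$.

⟨1⟩5 If $t\ge1$ and $e(S)\ge(t-\tfrac12)G$, then $S$ contains $t$ disjoint groups with sum at least $G/2$. Indeed, a minimal subset with sum at least $G/2$ has a sum below $G$. Remove it and use induction on $t$.

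⟨1⟩6 **Q.E.D.** For (b), ⟨1⟩5 finds $\rho(S_j)$ groups in each $S_j$ with $j\ge1$. If $t_0\le0$, these are enough. Otherwise $e(S_0)\ge t_0G$ by ⟨1⟩3, and ⟨1⟩5 finds $t_0$ more groups in $S_0$.

Let $\varphi$ be a CNF formula with one to three literals per clause. Each clause is *hard* or *soft*. For a set $F$ of soft clauses, the *active* clauses are the hard clauses and those in $F$. The set $F$ is a *core* if the active clauses are unsatisfiable.

One may assume that each variable occurs exactly three times and with both signs. To obtain this, replace the $d$ occurrences of a variable by new variables $y_1,\dots,y_d$, and add the hard clauses $(\neg y_1\vee y_2),\dots,(\neg y_d\vee y_1)$. This keeps the cores and at most triples the number of occurrences.

The *nodes* are the variables and the clauses. Each occurrence of a literal has two *tokens*. The light token has weight $0$. The heavy token has weight $2$ if the literal has the rarer sign of its variable, and weight $1$ otherwise.

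A *distribution* gives one token of each occurrence to its variable and the other token to its clause. The *demand* of a variable is $2$, of an active clause $1$, and of any other clause $0$. These weights follow the constraint logic of Hearn and Demaine [10].

**Lemma 6. (tokens).** *The active clauses are satisfiable iff some distribution gives each node a weight of at least its demand.*

Given a satisfying assignment, give a heavy token to its clause iff its literal is true. Each active clause gets a heavy token. Each variable keeps the heavy tokens of one sign, and they weigh $2$.

Conversely, a variable with weight at least $2$ holds all heavy tokens of one sign. Make the literals of this sign false. Then each heavy token at a clause belongs to a true literal, and each active clause holds such a token.

The next proof stores the tokens in the digits of integers, in the manner of the reduction to 4-Partition in [11].

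**Theorem 3. (sufficient sets are cores).** *Let $\varphi$ have $L$ occurrences of literals. In polynomial time one can build a precision $p=O(\log L)$ and a table of $\Theta(L)$ integer terms with the following properties. The nonconstant terms correspond to the soft clauses. A set of them is sufficient for all trees iff it is a core.*

**ASSUME:** $\varphi$ has the form above, with $K$ nodes and the occurrences $1,\dots,L$. **PROVE:** the statement.

⟨1⟩1 **Let** the *items* be the $2L$ tokens and one *anchor* for each node. There are $m=2L+K\le4L$ items.

⟨1⟩2 **Let** $Q=2L^4+1$ and $\kappa(o)=1+oQ+o^2Q^2+o^3Q^3$. Let $Z=2\sum_o\kappa(o)$, and let $X$ be the least power of two above $Z$. Both tokens of $o$ have the *code* $\kappa(o)$. The anchor of a node $v$ has the code $X-\sum_{o\text{ at }v}\kappa(o)$. All codes lie in $[1,X-1]$. Their total is $KX$, because each occurrence is at two nodes.

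⟨1⟩3 A group of items has the code sum $X$ iff it consists of one anchor and one token of each occurrence at its node.

- ⟨2⟩1 Such a group has the code sum $X$ by ⟨1⟩2.
- ⟨2⟩2 A group with no anchor has a code sum of at most $Z<X$. With two or more anchors, the sum is at least $2X-Z>X$. So a group with the code sum $X$ has exactly one anchor, say that of $v$. The codes of its tokens add up to $\sum_{o\text{ at }v}\kappa(o)$.
- ⟨2⟩3 **Q.E.D.** Sums of token codes have no carry in base $Q$. So the occurrences of the tokens and the occurrences at $v$ have the same count, which is at most $3$. They also have the same sums of first, second and third powers. By Newton's identities, the two multisets are equal.

⟨1⟩4 **Let** the *offset* of a token be twice its weight, and let the offset of an anchor be $1-2\cdot\text{demand}$. Let $J$ be the least power of two above $4m$. Define
$$e_i=J\cdot\mathrm{code}(i)+\mathrm{offset}(i),\qquad G=2JX.$$
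The absolute offsets add up to less than $J$. So $0<e_i<G/2$, and a group with a code sum below $X$ has $e(S)<G/2$. A group with the code sum $X$ has
$$e(S)=G/2+2(\text{weight}-\text{demand})+1<3G/2,$$
where the weight is that of its tokens and the demand is that of its node.

⟨1⟩5 **Let** the table be that of Lemma 5, with the least $p$ such that $2^p\ge16mG$. Then $p=O(\log L)$. For the anchor of a soft clause, the high value is $-e_i$ with demand $1$, and the low value is $-e_i$ with demand $0$. The high value exceeds the low value by $2$. All other terms are constants. So raising a set $F$ makes exactly the soft clauses in $F$ active.

⟨1⟩6 **Case** $F$ is not a core. By Lemma 6, some distribution meets all demands. Group each anchor with the tokens of its node. By ⟨1⟩4, each group has $G/2<e(S)<3G/2$. By Lemma 5(a), $F$ is not sufficient.

⟨1⟩7 **Case** $F$ is not sufficient. Lemma 5(b) gives $K$ disjoint groups with $e(S)\ge G/2$. By ⟨1⟩4, each has a code sum of at least $X$. By ⟨1⟩2, each code sum is then exactly $X$, and the groups use all items. By ⟨1⟩3, they form a distribution. By ⟨1⟩4, it meets all demands. By Lemma 6, $F$ is not a core.

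⟨1⟩8 **Q.E.D.** by ⟨1⟩5 to ⟨1⟩7.

The table has linear size, so it keeps the hardness of approximation of the smallest core. That hardness is in essence due to Umans [12] and to Ta-Shma, Umans and Zuckerman [13]. Lemma 7 repeats their method in the form needed here, where the ratio is measured against the whole formula. It uses two published results.

**Fact 2.** (Guruswami, Umans and Vadhan [14]). *Fix $\alpha>0$. For all $2\le R\le Y$ there is a bipartite graph with $Y$ left vertices, left degree $D=O((\log Y\log R)^{1+1/\alpha})$ and $M\le D^2R^{1+\alpha}$ right vertices. In this graph, each set of $R$ left vertices has at least $RD/2$ neighbors. The neighbors of a left vertex are computable in time polynomial in $\log Y$.*

**Fact 3.** (Pippenger and Fischer [15]). *A multitape Turing machine with running time $t$ is simulated by a circuit of size $O(t\log t)$, which can be built in time polynomial in $t$.*

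**Lemma 7. (the gap for cores).** *Fix $0<\alpha<1$. Given $k\ge1$ and an unsatisfiable $\varphi$ with $L$ occurrences, it is $\Sigma_2^p$-hard to distinguish two cases: some core has at most $k$ clauses, or each core has more than $L^{1-\alpha}k$ clauses.*

**ASSUME:** a sentence $\exists x\,\forall y\,\psi(x,y)$, padded so that $x,y\in\{0,1\}^s$, $|\psi|\le s$ and $s$ is large. **PROVE:** a reduction. The constants in $s^{O(1)}$ depend only on $\alpha$.

⟨1⟩1 **Let** $R=s^c$ for an integer $c$ chosen in ⟨1⟩7. Apply Fact 2 with the binary strings of length at most $s$ as left vertices. Since $\log R\le s$, one has $D=s^{O(1)}$ and $R/2\le M\le R^{1+\alpha}s^{O(1)}$.

⟨1⟩2 For a set $U$ of right vertices, call a string *live* if $U$ holds all neighbors of the string and of its prefixes. If $|U|<R/2$, then fewer than $R$ strings are live, by Fact 2.

⟨1⟩3 **Let** a machine read $U$ as $M$ bits, together with strings $y_1,\dots,y_R$. It rejects if $|U|\ge R/2$. Otherwise it lists the live strings $x_1,x_2,\dots$ of length $s$, and it accepts iff each $\psi(x_j,y_j)$ is false.

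⟨1⟩4 The machine needs time $(M+R)s^{O(1)}$. It lists the live strings one length after the other. For each length it tests at most $2R$ extensions. It does their at most $2RD$ lookups together: it merge-sorts the addresses, scans $U$ once, and sorts the answers back.

⟨1⟩5 **Let** the hard clauses describe the gates of the circuit of Fact 3 and require acceptance. For each right vertex, let one soft unit clause require that the vertex lies in $U$. Then $L\le R^{1+\alpha}s^{O(1)}$. A set $F$ is a core iff the machine rejects each input with $U\supseteq F$. The set of all soft clauses is a core, because $M\ge R/2$.

⟨1⟩6 If the sentence is true, take a witness $x$. The neighbors of $x$ and its prefixes form a core, because $x$ is live for each superset. This core has at most $k=(s+1)D$ clauses. If the sentence is false, take any $F$ with $|F|<R/2$. Choose $U=F$ and a refuting $y_j$ for each $x_j$. The machine accepts, so $F$ is not a core.

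⟨1⟩7 **Q.E.D.** One has $L^{1-\alpha}k\le R^{1-\alpha^2}s^{O(1)}$, and this is below $R/2$ when $c$ is large enough.

**Theorem 4. (all trees).** *Let $\mathcal T$ hold all trees, and let the precision be given in unary. For both queries, the question "is $\mathrm{OPT}\le k$" is $\Sigma_2^p$-complete. For each $\alpha>0$, it is $\Sigma_2^p$-hard to distinguish $\mathrm{OPT}\le k$ from $\mathrm{OPT}>n^{1-\alpha}k$, where one may take $\alpha<1$. This holds with precision $O(\log n)$, integer scores of $O(\log n)$ bits and at most two plausible bins per feature, on instances that have an explanation.*

**ASSUME:** $\varphi$ and $k$ from Lemma 7 with $\alpha/2$, and the table of Theorem 3. **PROVE:** the statement.

⟨1⟩1 The question is in $\Sigma_2^p$. It asks for a set $F$ such that all trees are positive, and one tree is evaluated in polynomial time.

⟨1⟩2 All trees are positive on the high values, because $\varphi$ is unsatisfiable. So the size of the minimum sufficient reason of the high instance is the size of a smallest core.

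⟨1⟩3 For the minimum change, add one term with the values $(-H,0)$, where $H=2^{2p+1}G$. When this term is low, it absorbs each subtree that it meets, by Lemma 5(c). Every tree then has the value $-H$. When it is raised, it has no effect. So all trees give the low instance the negative class, and its minimum change is one more than the size of a smallest core.

⟨1⟩4 **Q.E.D.** Since $n=O(L)$, one has $L^{1-\alpha/2}k\ge n^{1-\alpha}(k+1)$ for large $L$. Lemma 7 gives the gap, with the bound $k$ in ⟨1⟩2 and the bound $k+1$ in ⟨1⟩3.

An explanation has at most $n$ features, so the exponent of the ratio cannot be improved. The last lemma shows that the word length cannot be reduced by more than a constant factor.

**Lemma 8. (short words).** *In a format with $w$-bit words and no overflow, the problem for all trees is solved in time $(n+2)^{O(4^w)}$. Hence under ETH it is not NP-hard when $w=o(\log n)$.*

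There are at most $(n+2)^{2^w}$ multisets of at most $n+1$ floats. The possible values of a multiset are the sums $x\oplus y$, where $x$ and $y$ are possible values of the two parts of a split. Compute these sets by increasing size.

A set $F$ matters only through the number of raised terms of each type $(\mathrm{lo},\mathrm{hi})$. There are at most $4^w$ types, so all choices can be tried within the stated time. For $w=o(\log n)$ this time is $2^{n^{o(1)}}$. A polynomial reduction from 3-SAT would then contradict ETH.

## 6 Limits

- **Constructed models.** The lower bounds are about the worst case. The scores in Theorem 2 span a factor of about $2^{530}$, and Theorem 4 uses two large terms that nearly cancel. Nothing here shows that training produces such models.
- **Wide margins.** Suppose that the answer of the sort passes its real threshold by more than the largest rounding error of the sum, and the next shorter prefix misses it by more than that error. Then the answer of [1] stays optimal for every $\mathcal T$. The hard instances violate this condition.
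- **The format.** Theorem 2 holds in binary64 for every number of features. Theorem 4 needs a precision that grows with $n$. For one fixed format and all trees, Lemma 8 gives polynomial time, although the exponent is far too large for use.
- **All left-to-right orders.** The trees in Lemma 5(a) first sum blocks and then add the block sums. This paper does not settle the case in which $\mathcal T$ holds all left-to-right orders and no other tree.
- **Other arithmetic.** Each addition rounds once, to one common precision. Compensated sums and exact accumulators are outside the model.
- **The quadratic time.** No lower bound is proved for the running time of Theorem 1.
- **No computer check.** The proofs are on paper. Facts 1 to 3 are cited and not proved again.
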